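# Diverse Strategies with Logarithmically Many Constraints per Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained methods for discovering $M$ diverse strategies in reinforcement learning (RL) impose a constraint on every pair of policies. Iterative learning (ITR) spreads these constraints over $M$ iterations, but uses as many in total as population-based training (PBT). We show that almost all of them can be removed. Suppose that diversity is measured by an integral probability metric, such as the Wasserstein distance, and that policies can be mixed. Then the total return of any $\delta$-separated population is matched by $M$ policies that carry at most $\log_2 M$ linear constraints each and are $\Omega(\delta/\log\log M)$-separated. For general state distances, we prove that no polylogarithmic number of constraints retains a constant fraction of $\delta$. Under the same assumptions, ITR retains a constant fraction with $M^{\varepsilon}$ constraints per iteration, for every fixed $\varepsilon>0$. Polynomially many are necessary for ITR with a worst-case approximate solver, even on scalar states. Finally, we give an algorithm that finds $M$ diverse policies from polynomially many two-policy problems with $O(\log M)$ constraints each, losing a factor $O(\log M)$ in separation.

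## 1 Introduction

An RL task often has many good solutions that behave differently. A standard way to find $M$ of them is to maximize total return while keeping every two policies at distance at least $\delta$. Fu et al. [1] argue that this distance should reflect the geometry of the state space, and they identify the $\Theta(M^2)$ constraints as the main obstacle to PBT. They prove that ITR, which trains one policy at a time, matches the return of PBT at threshold $\delta/2$. Their algorithm SIPO-WD implements ITR with learned Wasserstein critics.

The quadratic cost remains, however. In iteration $i$, SIPO-WD keeps a critic, a Lagrange multiplier and a value head for each of the $i-1$ archived policies. Yet one critic can separate a new policy from many old ones, and the corresponding constraints then merge into one. We therefore ask how many constraints a policy needs, and whether ITR stays close to PBT when constraints are scarce.

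We give each policy a budget of critics and require a total return no smaller than that of unrestricted PBT. The *loss* is the factor by which $\delta$ must be reduced. Table 1 summarizes the results. Throughout, $\log$ has base 2.

**Table 1.** Worst-case loss. Our upper bounds hold for all integral probability metrics and, except in the third row, assume that policies can be mixed. The lower bounds use Wasserstein distances. Those for ITR concern a worst-case approximate solver.

| Framework | Critics per policy | Sufficient loss | Necessary loss |
|---|---|---|---|
| ITR [1] | $M-1$ | $2$ | |
| PBT | $\log M$ | $O(\log\log M)$ | $\Omega(\log\log\log M)$ |
| Selecting $\sqrt M$ of $M$ equally good policies, no mixing | $\log M$ | $O(\log\log M)$, after [8, 9] | $\Omega(\log\log M)$ |
| ITR | $M^\varepsilon$, $\varepsilon$ fixed | $O(1/\varepsilon)$ | $\Omega(1/\sqrt\varepsilon)$ |
| ITR | $\lceil\log M\rceil$ | $O(\log M)$ | $\Omega\big(\sqrt{\log M/\log\log M}\big)$ |

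Two conclusions follow. First, $M\log M$ constraints and $M-1$ critics in total suffice, at a doubly logarithmic loss. Second, the factor-two comparison between ITR and PBT fails under a logarithmic budget. There the worst-case loss of ITR is exponentially larger than that of PBT.

## 2 Related Work

**Diversity in RL.** Diverse policies have been trained jointly [3, 5] and sequentially [1, 2, 4]. The closest guarantee is Theorem 4.1 of [1], which uses all pairwise constraints. We reuse its pigeonhole step.

**Sharing test functions.** Kamath et al. [6] preserve the total variation distances among $M$ distributions, up to a constant, with $\tilde O(M^{3/2})$ tests. For $M$ points in $\ell_\infty$, White and Zhang [7] select $M^{1.01}$ coordinates at constant distortion, or $O(M)$ at distortion $O(\log M)$. These results preserve a given set and count tests in total. We may change the population, subject to its return, and we bound the tests needed by each member.

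**Separating trees.** Lemma A.1 is the splitting argument of Indyk [8] and of Rudelson and Vershynin [9]. Theorem 4.1(b) follows directly from it, and we do not claim that part as new. The argument discards all but $M^{1-\varepsilon}$ points, whereas Theorem 4.1(a) keeps the full population size and return. The lower bound of [10] concerns decision trees for nearest-neighbor search. Ours allows any choice of population and does not assume a tree.

**Packing and teaching.** Our certificates are a margin version of recursive teaching [12]. With one critic they resemble convexified packing [11]. We recall the ingredients of the point set in App. A.2 (symmetric forms over a finite field, deletable directions and geometrically spaced radii) from an OpenAI preprint on the duality conjecture for metric entropy. This attribution is from memory and unverified, and we use no result of that preprint. Making Lipschitz functions nearly linear by averaging is a classical device; see [13].

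## 3 Preliminary

**Notation:** An episode starts at $s_0$ and visits $s_1,\dots,s_H$. A policy $\pi$ has expected return $J(\pi)$ and occupancy $q_\pi$, the average of the laws of $s_1,\dots,s_H$. A set of policies is *$\delta$-separated* if all its pairwise distances are at least $\delta$.

**Diversity Measure:** Let $\mathcal F=-\mathcal F$ be a class of functions on states, called *critics*. Put
$$f(\pi)=\mathbb E_{s\sim q_\pi}f(s),\qquad D(\pi,\pi')=\max_{f\in\mathcal F}\big(f(\pi)-f(\pi')\big).$$
We assume that the maximum is finite and attained. Then $D$ is a seminorm of $q_\pi-q_{\pi'}$, known as an integral probability metric. The 1-Lipschitz functions give the Wasserstein distance of SIPO-WD. Total variation and maximum mean discrepancy are other examples.

**Assumption 3.1 (Mixing).** For all policies $\pi,\pi'$ and $\lambda\in[0,1]$, some policy has occupancy $\lambda q_\pi+(1-\lambda)q_{\pi'}$ and return $\lambda J(\pi)+(1-\lambda)J(\pi')$. We denote it by $\lambda\pi+(1-\lambda)\pi'$.

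This holds for time-dependent stochastic policies in a finite MDP [15]. It holds in partially observed and cooperative problems if the policy may be drawn at random at the start of an episode.

**Constraint Budget:** A policy $\pi$ is *$(\kappa,\rho)$-novel* with respect to an archive $Y$ if there are at most $\kappa$ critics $f_k$ such that
$$\max_k|f_k(\pi)-f_k(y)|\ge\rho\qquad\text{for all }y\in Y.$$
Fix the critics, and assign each $y$ to a critic and a sign. The condition then reduces to at most $2\kappa$ linear constraints on $q_\pi$, whatever the size of $Y$.

A sequence of policies is *$(\kappa,\rho)$-certified* if each member is $(\kappa,\rho)$-novel with respect to its predecessors. A certified sequence is $\rho$-separated. For $M$ policies and $\kappa=M-1$, the two notions coincide.

**Population-Based Training (PBT):** Budgeted PBT maximizes $\sum_iJ(\pi_i)$ over $(\kappa,\rho)$-certified sequences of length $M\ge2$. We compare it with an arbitrary $\delta$-separated *reference population* $\pi_1^*,\dots,\pi_M^*$, sorted by decreasing return, whose total return is $T_1$. In particular, the reference may be an optimum of unrestricted PBT.

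**Iterative Learning (ITR):** In each iteration, budgeted ITR maximizes $J$ over the policies that are $(\kappa,\rho)$-novel with respect to the archive. It *stalls* if there is none. As in the bounded-multiplier analysis of [1], the solver may violate the constraints somewhat. It may return any $(\kappa,\rho/2)$-novel policy whose return is at least that of every $(\kappa,\rho)$-novel policy. An exact maximizer is one valid answer.

## 4 Analysis of Diversity Discovery under a Constraint Budget

### 4.1 Population-Based Training: Logarithmically Many Constraints Suffice

**Theorem 4.1.**

*(a) Under Assumption 3.1, there is a $(\lfloor\log M\rfloor,\rho)$-certified sequence of $M$ policies with*
$$\rho=\frac{\delta}{512\,\big(1+\ln(3\log M)\big)},$$
*in which every policy has return at least $T_1/M$. It uses at most $M-1$ critics in total and at most $\log M$ one-sided constraints per policy.*

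*(b) Without Assumption 3.1, for every $\varepsilon\in(0,1/2]$, at least $M^{1-\varepsilon}$ reference policies can be ordered into a $(\lfloor\log M\rfloor,\rho)$-certified sequence with $\rho=\varepsilon\delta/(2+2\ln\log M)$.*

The proof is in App. A.1. We split the population recursively with critics and discard the policies near each cut. The fraction that survives depends only on the largest cluster present at a single scale. Before splitting, we use mixing to attach a copy of that cluster to every policy. This adds more policies than the cuts remove.

The next theorem shows that the loss cannot be made constant, even with a much larger budget.

**Theorem 4.2.** *Let $\kappa=(\log M)^{\log\log M}$. Each statement below holds for infinitely many $M$, in a one-step environment with $M$ actions and zero reward. The measure $D$ is the Wasserstein distance for the $\ell_\infty$ state distance, and the $M$ deterministic policies are 1-separated.*

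*(a) Every $(\kappa,\,25/\log\log\log M)$-certified sequence, with mixtures allowed, has fewer than $\sqrt M$ members.*

*(b) Every $(\kappa,\,25/\log\log M)$-certified sequence of deterministic policies has fewer than $\sqrt M$ members.*

The proof is in App. A.2. It gives each member of a certified sequence a short signature, such that its own critics cannot distinguish it from another member with that signature. Part (b) shows that Theorem 4.1(b) is tight up to a constant for every fixed $\varepsilon$.

### 4.2 Iterative Learning: A Small Polynomial Budget

Theorem 4.1 chooses the whole population at once. ITR has to extend whatever archive its solver has produced.

**Theorem 4.3.** *Under Assumption 3.1, let $\kappa,j$ be positive integers with*
$$\binom{\kappa+j}{j}\ge M,$$
*and set $\rho=\delta/(8j-2)$. Then no run of budgeted ITR stalls in its first $M$ iterations, and $J(\pi_i)\ge J(\pi_i^*)$ for every $i\le M$.*

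The output is $\rho/2$-separated, and $\rho$-separated if the solver is exact. The choice $\kappa=\lceil jM^{1/j}\rceil$ gives loss $O(j)$. The choice $\kappa=j=\lceil\log M\rceil$ gives loss $O(\log M)$.

The proof is in App. A.3. If a distant policy needs many critics, the archived policies responsible for this point in many distinguishable directions. Their mixtures are then too numerous for the archive to block.

**Theorem 4.4.** *Let $M\ge3$ and $n=\lceil\log M\rceil-1$. There is a one-step MDP with $3n$ states on the real line and zero reward that has $M$ policies at pairwise Wasserstein distance at least $1/22$. For every $\kappa\ge1$ and $\rho\ge\sqrt{2\ln(4\kappa)/n}$, some run of budgeted ITR in this MDP stalls before producing $M$ policies.*

The proof is in App. A.4. To guarantee loss $\Lambda$ for every run, ITR therefore needs $4\kappa\ge M^{\Omega(1/\Lambda^2)}$.

### 4.3 Practical Remark

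With exact solvers and mixing, $O(\sqrt M)$ shared critics per iteration already match the return of PBT at threshold $\delta/14$. A logarithmic budget also works, but the choice of early policies then matters. In Theorem 4.4 the solver stalls because it always prefers deterministic policies, although each of its answers has optimal return.

## 5 Method

Theorem 4.1 is an existence result, and Theorem 4.3 optimizes several critics jointly. We now give an algorithm that trains one critic at a time.

Fix a target return $r$. A *cell* is a nonempty set of policies defined by $J\ge r$ and interval constraints on fixed critics. We use two solvers on a cell $P$.

- The *linear solver* maximizes a fixed critic over $P$. This is ordinary constrained RL.
- The *pair solver* returns $\pi^0,\pi^1\in P$ and a critic $f$ with $f(\pi^1)-f(\pi^0)\ge\operatorname{diam}(P)/\alpha$, where $\alpha\ge1$.

In a finite MDP with an explicitly listed critic class, both reduce to linear programs, with $\alpha=1$.

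**Algorithm.** Set $\kappa=\lceil\log M\rceil$ and $\rho=\delta/(8\alpha\kappa)$. Start with the cell $\{J\ge r\}$ at depth 1. Process cells in order of depth, calling the pair solver on each.

1. If $f(\pi^1)-f(\pi^0)<2\kappa\rho$, declare the cell a leaf with representative $\pi^0$.
2. Otherwise, if the depth is $\kappa$, let $(\pi_k^0,\pi_k^1)_{k\le\kappa}$ be the pairs on the path from the root. Output $M$ of the mixtures $\frac1\kappa\sum_k\pi_k^{w_k}$ with $w\in\{0,1\}^\kappa$.
3. Otherwise, split the cell into its nonempty slabs $b\rho\le f\le(b+1)\rho$, $b\in\mathbb Z$. Two linear solves and mixing give a policy in each slab.
4. As soon as one depth has $2^\kappa M$ cells, find $M$ of them whose sequences of slab indices agree modulo 2. Output one policy from each.
5. If only leaves remain, greedily select $M$ representatives that are $\delta/4$-separated.

**Theorem 5.1.** *Under Assumption 3.1, suppose that $M$ policies of return at least $r$ are $\delta$-separated. The algorithm outputs $M$ policies of return at least $r$ that are $\delta/(8\alpha\lceil\log M\rceil)$-separated. It makes $O(M^2\log M)$ solver calls, each with $O(\log M)$ linear constraints, and $O(M^3\log M)$ distance evaluations between fixed policies.*

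The proof is in App. A.5.

## 6 Conclusion

For integral probability metrics and policies that can be mixed, diversity needs far fewer than quadratically many constraints. PBT needs only logarithmically many per policy, at a doubly logarithmic loss. ITR achieves constant loss with any fixed power of $M$, and in the worst case it needs such a power.

**Limitations:** The policies we construct may be mixtures of a smaller number of behaviors. Theorem 4.2 uses high-dimensional $\ell_\infty$ states. Theorem 4.4 uses both the solver's tolerance and its freedom to break ties. We do not bound sample complexity or the cost of a Wasserstein pair solver. The expected-kernel score of SIPO-RBF is not an integral probability metric and is not covered.

**Future Directions:** Two quantitative gaps remain. The loss of PBT with mixing lies between $\log\log\log M$ and $\log\log M$. The loss of ITR with $M^\varepsilon$ critics lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$.

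## A Proofs

### A.1 Proof of Theorem 4.1

A *$\rho$-tree* is a binary tree with policies at its leaves and a critic at each internal node. That critic must be larger, by at least $\rho$, on every leaf of one subtree than on every leaf of the other.

Given a $\rho$-tree with $m$ leaves, list the leaves by always visiting the larger subtree first. A leaf lies in the second subtree at no more than $\log m$ of its ancestors, because the number of leaves at least halves each time. The critics at those ancestors separate it from all earlier leaves, with one inequality each. So the list is $(\lfloor\log m\rfloor,\rho)$-certified by at most $m-1$ critics.

Deleting leaves and contracting nodes with one child preserves a $\rho$-tree. It therefore suffices to build trees with enough leaves.

**Lemma A.1 (after [8, 9]).** *Let $S$ be a set of $n\ge2$ policies with diameter $\Delta>0$, and let $0<\varepsilon\le1/2$. There are disjoint nonempty sets $S_-,S_+\subset S$ with*
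$$|S_-|^{1-\varepsilon}+|S_+|^{1-\varepsilon}\ge n^{1-\varepsilon}$$
*that one critic separates by at least $\varepsilon\Delta/(2+2\ln\log n)$.*

*Proof.* Take a critic $f$ whose range on $S$ has length $\Delta$, and let $\theta$ be a median of its values. After a change of sign, $\max_Sf\ge\theta+\Delta/2$. Put
$$T=\max\{1,\lceil\varepsilon^{-1}\ln\log n\rceil\},\qquad g=\frac{\Delta}{2T+2}\ge\frac{\varepsilon\Delta}{2+2\ln\log n}.$$
Let $p_k$ be the fraction of $S$ on which $f>\theta+kg$. Then $p_0\le1/2$ and $p_T\ge1/n$.

If $p_{k+1}^{1-\varepsilon}<p_k$ for all $k<T$, then $p_T<2^{-(1-\varepsilon)^{-T}}\le1/n$, a contradiction. Choose $k<T$ with $p_{k+1}^{1-\varepsilon}\ge p_k$, and set
$$S_-=\{f\le\theta+kg\},\qquad S_+=\{f>\theta+(k+1)g\}.$$
Both sets are nonempty, and $(1-p_k)^{1-\varepsilon}+p_{k+1}^{1-\varepsilon}\ge(1-p_k)+p_k=1$. ∎

For part (b), apply the lemma recursively to the reference population until only singletons remain. The sum of $|S|^{1-\varepsilon}$ over the current pieces never decreases, so there are at least $M^{1-\varepsilon}$ leaves.

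We now prove part (a).

**Step 1: Secure the return.** Let $m=\lfloor M/2\rfloor+1$ and
$$A=\{(\pi_1^*+\pi_i^*)/2:\ i\le m\}.$$
This set is $d$-separated with $d=\delta/2$. Since $m-1\le M/2$,
$$T_1\le(m-1)J(\pi_1^*)+(M-m+1)J(\pi_m^*)\le\tfrac M2\big(J(\pi_1^*)+J(\pi_m^*)\big).$$
Every mixture of members of $A$ therefore has return at least $T_1/M$.

**Step 2: Bound the growth of $A$.** Call a set a *cluster* if its diameter is at most four times its minimum distance. Let $Q$ be the maximum of 4 and the size of the largest cluster in $A$.

In a subset of $A$ of diameter $\Delta>0$, a maximal $\Delta/4$-separated set has at most $Q$ points. The subset thus splits into at most $Q$ parts of diameter less than $\Delta/2$. Subsets of diameter less than $d$ have at most one point. By induction, for $j\ge1$,
$$S\subset A,\quad \operatorname{diam}S<2^{j-1}d\quad\Longrightarrow\quad|S|\le Q^{j-1}.\tag{1}$$

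**Step 3: Enlarge the population.** There is a cluster of $Q$ mixtures of members of $A$ with minimum distance at least $d/3$. It is either a subset of $A$ or four equally spaced points on a segment between two members. Shrink it toward one of its points until its minimum distance is $d/8$. Call the result $B$, so that $\operatorname{diam}B\le d/2$. Define
$$A'=\{(a+b)/2:\ a\in A,\ b\in B\},\qquad d'=d/16.$$
Points with different $a$ are at distance at least $d/4$. Points with the same $a$ and different $b$ are at distance at least $d'$. Hence $A'$ is $d'$-separated and $|A'|=mQ\le M^3$.

Suppose that $S\subset A'$ has diameter less than $2^jd'$, where $j\ge1$. Its $a$-components have diameter less than $2^{j+1}d'+d/2\le2^{j-1}d$. By (1),
$$|S|\le Q^j.\tag{2}$$

**Step 4: Split one scale at a time.** Put $\varepsilon_j=2^{-j-2}$. We claim that every nonempty $S\subset A'$ of diameter less than $2^jd'$ contains the leaves of a $\rho$-tree with at least
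$$|S|\,Q^{-\sum_{i=1}^j i\varepsilon_i}$$
leaves. For $j=0$, the set is a singleton.

For $j\ge1$, apply Lemma A.1 with $\varepsilon_j$ to each piece of diameter at least $2^{j-1}d'$, until none remains. Every cut has gap at least
$$\frac{\varepsilon_j2^{j-1}d'}{2+2\ln(3\log M)}=\rho.$$
By (2), the resulting pieces $S_k$ satisfy
$$\sum_k|S_k|\ge\sum_k|S_k|^{1-\varepsilon_j}\ge|S|^{1-\varepsilon_j}\ge|S|\,Q^{-j\varepsilon_j}.$$
Applying the induction hypothesis to each piece proves the claim.

Since $\sum_{i\ge1}i\varepsilon_i=1/2$, the set $A'$ yields a $\rho$-tree with at least $m\sqrt Q\ge2m\ge M$ leaves. Keep $M$ of them. ∎

### A.2 Proof of Theorem 4.2

**Step 1: Reduce to linear critics.** Let $\Omega$ and $V\subset[0,1]^\Omega$ be finite. Consider the environment with a fixed initial state in which action $v\in V$ leads to the state $v+\sigma Z$, where $Z$ is standard Gaussian. Coupling the noise and testing on coordinates gives $D(v,v')=\|v-v'\|_\infty$.

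For a 1-Lipschitz $f$, put $g(v)=\mathbb Ef(v+\sigma Z)$ and $\xi=\nabla g(0)$. Since $\|\nabla f\|_1\le1$ almost everywhere, $\|\xi\|_1\le1$. Moreover, $\|\nabla g(v)-\xi\|_1$ is at most the $L_1$ distance between the two Gaussian densities. By Pinsker's inequality, this is at most $\|v\|_2/\sigma$. Hence
$$|g(v)-g(0)-\langle\xi,v\rangle|\le\eta:=\sqrt{|\Omega|}/\sigma\qquad\text{on }[0,1]^\Omega.$$
It follows that a $(\kappa,\rho)$-certified sequence is $(\kappa,\rho-2\eta)$-certified by linear functionals of its mean actions, each of $\ell_1$ norm at most 1. We can make $\eta$ as small as we like.

**Step 2: Construct the actions.** Let $p$ be a prime. Let $R_a$ be the space of homogeneous polynomials of degree $a$ in $n$ variables over $\mathbb F_p$. Its dimension $h_a=\binom{n+a-1}{a}$ satisfies
$$h_a\le n^a,\qquad h_{a-1}/h_a=a/(n+a-1).\tag{3}$$
Fix $N$, and put $h=h_N$, $X=R_N^*$ and $M=|X|=p^h$. For $\tau\in R_a$ and $x\in R_b^*$ with $a\le b$, define $\tau\cdot x\in R_{b-a}^*$ by $(\tau\cdot x)(\tau')=x(\tau\tau')$. These operations are bilinear and commute with each other.

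Given linear forms $\ell_1,\dots,\ell_u$, a *word* of length $a$ is a product of $a$ of them, with repetitions allowed. It is an *$I$-word* if all its indices lie in $I$. Put $w=2hN$ and assume $u>w$.

**Lemma A.2.** *If $p>(Nu^N)^2$, the forms can be chosen so that the following holds. For each nonzero $x\in X$ there is a set $I\subset[u]$, omitting at most $w$ indices, such that $x(\tau)\ne0$ for every $I$-word $\tau$ of length $N$.*

*Proof.* Choose the forms independently and uniformly. Fix $x\ne0$ and a tuple of $N$ indices. Then $x(\tau)$ is a polynomial of degree $N$ in the coefficients of the forms. It is nonzero: setting all forms equal to $\ell$ gives $x(\ell^N)$, and no multinomial coefficient vanishes because $p>N$. By the Schwartz–Zippel lemma, it vanishes with probability at most $N/p$.

Tuples with disjoint index sets give independent events. So the probability that some $x\ne0$ vanishes on $2h$ disjoint tuples is at most $p^h(Nu^N/p)^{2h}<1$. Fix forms for which this does not happen. For each $x$, omit the indices of a maximal disjoint family of vanishing tuples. ∎

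Let $\Omega$ consist of the pairs $(I,c)$ in which $c\in X$ and $I\subset[u]$ omits at most $w$ indices. For $1\le a\le N$, define
$$B_I(c,a)=\{x\in X:\ \tau\cdot(x-c)=0\text{ for some $I$-word $\tau$ of length }a\}.$$
These sets contain $c$ and increase with $a$. Given a set of radii $\mathcal A\subset[N]$, define one action for each $x\in X$ by
$$v_x(I,c)=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathbf 1[x\in B_I(c,a)].$$
For $x\ne y$, take $c=x$ and the set $I$ that Lemma A.2 gives for $y-x$. This coordinate equals 1 for $v_x$ and 0 for $v_y$. The $M$ actions are therefore 1-separated.

**Step 3: Give each policy an index.** Consider a member of a certified sequence, together with its linear critics from Step 1. By averaging over $t\in[u]$, there is an index $t$ for which these critics put total absolute weight at most $\kappa w/u$ on the coordinates with $t\notin I$. Assign such an index to each member.

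Suppose that two members have the same index $t$, and that their mean actions differ by at most $\gamma$ on every coordinate with $t\in I$. One of the later member's critics separates them, so
$$\rho\le\gamma+\kappa w/u+2\eta.\tag{4}$$

**Step 4: Proof of (b).** For large $N$, take
$$\mathcal A=[N],\quad n=3N+1,\quad u=2^{N^3},\quad 3N^4\le\log p\le3N^4+1,\quad\eta=\tfrac1{2N}.$$
Such a prime exists by Bertrand's postulate, and Lemma A.2 applies. We have $h\le2^{4N}$, $\log\log M\le5N$ and $\kappa\le2^{25N^2}$. Thus $\kappa w/u\le1/N$.

Give the deterministic policy $x$ with index $t$ the signature $(t,\ell_t\cdot x)$. By (3), there are at most $up^{h/4}<\sqrt M$ signatures.

Suppose that $x,y$ share a signature and $t\in I$. For $a<N$, $x\in B_I(c,a)$ implies $y\in B_I(c,a+1)$, and the same holds with $x,y$ exchanged. So $\gamma=1/N$ is valid, and (4) gives $\rho\le3/N\le15/\log\log M$. At the stated margin all signatures must differ, which proves (b).

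**Step 5: Signatures for mixtures.** For large $L$, take
$$N=3^L,\quad\mathcal A=\{1,3,\dots,3^{L-1}\},\quad n=N^{12},\quad u=2^{N^6},\quad\eta=\tfrac1{2L},$$
and a prime with $n^{4N}\le\log p\le n^{4N}+1$. Lemma A.2 again applies. Here $\log\log M\le N^2$, so $\kappa w/u\le1/L$ and $\log\log\log M\le4L$. A policy is now a distribution $\mu$ on $X$.

*Frames.* Fix $a\in\mathcal A$ and a list of fewer than $u$ points $y_k\in X$. A *frame* $\beta$ is a possibly empty list of pairs $(k_i,\tau_i)$ whose words $\tau_i$ have length $a$ and are linearly independent. There are at most $u^{2ah_a}$ frames. Let $G_\beta$ be the span of the words $\tau_i$, and define the linear map
$$\Gamma_\beta\Big(\sum_i\lambda_i\tau_i\Big)=\sum_i\lambda_i\,\tau_i\cdot y_{k_i}.$$
For $c\in X$, let $\beta(c)$ be a maximal frame made of pairs $(k,\tau)$ with $\tau\cdot(y_k-c)=0$. Then
$$\Gamma_{\beta(c)}(\tau)=\tau\cdot c\qquad\text{for all }\tau\in G_{\beta(c)}.\tag{5}$$
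By maximality and (5), a word $\tau$ of length $a$ satisfies $\tau\cdot(y_k-c)=0$ exactly when $\tau\in G_{\beta(c)}$ and $\tau\cdot y_k=\Gamma_{\beta(c)}(\tau)$. The frame thus determines all such pairs.

*Pivots.* For $c\in X$ and a subspace $G\subset R_a$ spanned by words, let
$$E(c,G)=\{x:\ \tau\cdot(x-c)=0\text{ for some word $\tau\notin G$ of length }a\}.$$
There are at most $u^{2ah_a}$ such subspaces. By the preceding paragraph, the sets $E(c,G)$ have at most $u^{4ah_a}$ traces on any list of fewer than $u$ points.

We use the standard net bound [14]. Suppose that a set family has at most $\Pi$ traces on any $2s$ points, and that $s\ge8/\epsilon$. Then $s$ independent samples miss some member of mass greater than $\epsilon$ with probability at most $2\Pi\,2^{-\epsilon s/2}$.

Apply this with $\epsilon=1/L$ and $s_a=16Lah_a\log u<u/2$. The failure probability is at most $2u^{-4ah_a}<1$. We can therefore fix $s_a$ *pivots* that meet every $E(c,G)$ of $\mu$-mass greater than $1/L$. From now on, frames at radius $a$ refer to these pivots.

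*Test points.* For each radius $a$, frame $\beta$ and allowed set $I$, define
$$P(\beta,I)=\{x:\ \tau\cdot x=\Gamma_\beta(\tau)\text{ for some $I$-word $\tau\in G_\beta$ of length }a\}.$$
There are at most $Lu^{2Nh}(u+1)^w\le u^{7Nh}$ such sets. By Hoeffding's inequality and a union bound, we can fix $m=4L^2Nh\log u$ *test points* $z_1,\dots,z_m$ whose empirical measure is within $1/L$ of $\mu$ on all of them.

The signature of $\mu$ has three parts:

1. its index $t$;
2. the value $\ell_t^{2a}\cdot y$, for every $a\in\mathcal A$ and every pivot $y$ at radius $a$;
3. the truth value of $\tau\cdot z_k=\Gamma_\beta(\tau)$, for every radius $a$, frame $\beta$, word $\tau\in G_\beta$ of length $a$, and $k\le m$.

**Step 6: Count the signatures.** By (3), the number of field elements in part 2 is
$$\sum_{a\in\mathcal A}s_ah_{N-2a}\le h\sum_{a\in\mathcal A}16LaN^6\Big(\frac{N^2}{n}\Big)^a\le\frac{16L^2}{N^3}\,h\le\frac h4.$$

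For part 3, regard all pivots and test points as one vector over $\mathbb F_p$. There are at most $20L^2Nh\log u\le n^{N+1}$ points, so this vector has dimension at most $n^{2N+1}$. Each equation in part 3 defines a linear subspace that does not depend on $\mu$. There are fewer than $u^{4Nh}$ equations.

The collection of these subspaces that contain a given vector is determined by its intersection. That intersection is already cut out by at most $n^{2N+1}$ of them. Part 3 therefore takes at most
$$\big(u^{4Nh}\big)^{n^{2N+1}}\le2^{n^{3N+2}}\le p/u$$
values. In total there are at most $p^{1+h/4}<\sqrt M$ signatures.

**Step 7: Proof of (a).** Suppose that two members $\mu,\mu'$ share a signature, and mark the objects of $\mu'$ with primes. Fix $(I,c)\in\Omega$ with $t\in I$, and fix $a\in\mathcal A$. Let $\beta=\beta(c)$ be the frame chosen for the pivots of $\mu$.

By maximality, $E(c,G_\beta)$ contains no pivot at radius $a$, so its $\mu$-mass is at most $1/L$. By (5),
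$$B_I(c,a)\subset P(\beta,I)\cup E(c,G_\beta).$$
By part 3 of the signature, $P(\beta,I)$ and $P'(\beta,I)$ contain equally many of their respective test points. Hence
$$\mu(B_I(c,a))\le\mu'(P'(\beta,I))+3/L.$$

Let $x\in P'(\beta,I)$, with witnessing word $\tau$. Part 2 of the signature and (5) give
$$\ell_t^{2a}\tau\cdot x=\ell_t^{2a}\cdot\Gamma'_\beta(\tau)=\ell_t^{2a}\cdot\Gamma_\beta(\tau)=\ell_t^{2a}\tau\cdot c.$$
Since $\ell_t^{2a}\tau$ is an $I$-word of length $3a\le N$, we have $x\in B_I(c,3a)$. Therefore
$$\mu(B_I(c,a))\le\mu'(B_I(c,3a))+3/L.$$

Average over $a\in\mathcal A$. Replacing each radius $a$ by $3a$ changes the average by at most $1/L$. By symmetry, the two mean actions differ by at most $\gamma=4/L$ at $(I,c)$. Now (4) gives $\rho\le6/L\le24/\log\log\log M$. At the stated margin all signatures must differ, which proves (a). ∎

### A.3 Proof of Theorem 4.3

**Lemma A.3.** *Under Assumption 3.1, suppose that $|Y|<\binom{\kappa+j}{j}$ and that $D(x,y)\ge(4j-1)\rho$ for all $y\in Y$. Then some mixture of $x$ and members of $Y$ is $(\kappa,\rho)$-novel with respect to $Y$.*

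*Proof.* Assume that $x$ itself is not novel. For $k=1,\dots,\kappa$, we can then choose $y_k\in Y$ with
$$|f_l(y_k)-f_l(x)|<\rho\qquad\text{for all }l<k,$$
and afterwards a critic $f_k$ with $f_k(y_k)-f_k(x)\ge(4j-1)\rho$.

For each $w\in\mathbb Z_{\ge0}^\kappa$ with $\sum_kw_k\le j$, define the mixture
$$z_w=\Big(1-\sum_k\frac{w_k}{j}\Big)x+\sum_k\frac{w_k}{j}\,y_k.$$
There are $\binom{\kappa+j}{j}$ such vectors $w$. If $w$ and $w'$ first differ at coordinate $k$, then $\sum_{l>k}|w_l-w'_l|\le2j-1$. Consequently,
$$|f_k(z_w)-f_k(z_{w'})|\ge\frac{(4j-1)\rho-(2j-1)\rho}{j}=2\rho.$$
Each $y\in Y$ thus satisfies $\max_k|f_k(z_w)-f_k(y)|<\rho$ for at most one $w$. Since there are more vectors $w$ than members of $Y$, some $z_w$ is novel. ∎

We prove the theorem by induction on $i$. Let $Y=\{\pi_1,\dots,\pi_{i-1}\}$. By the induction hypothesis, its members have return at least $J(\pi_i^*)$.

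Each member of $Y$ is at distance less than $\delta/2$ from at most one reference policy. Hence some $x\in\{\pi_1^*,\dots,\pi_i^*\}$ is at distance at least $\delta/2=(4j-1)\rho$ from all of $Y$. Lemma A.3 gives a $(\kappa,\rho)$-novel mixture, whose return is at least $J(\pi_i^*)$. The run does not stall, and the solver returns a policy that is at least as good. ∎

### A.4 Proof of Theorem 4.4

The initial state is uniform on $\{3k:k\in[n]\}$. From state $3k$, the agent moves to $3k+1$ or $3k+2$. A policy is a vector $x\in[0,1]^n$, where $x_k$ is the probability of the second move.

Every 1-Lipschitz critic has the form
$$f(x)=\text{const}+\frac1n\sum_kc_kx_k,\qquad|c_k|\le1.$$
Every such vector $c$ occurs: put $f(3k+2)=c_k$ and $f=0$ at the other states. Therefore $D(x,x')=\|x-x'\|_1/n$.

A $D$-ball of radius $1/22$ has volume at most $(n/11)^n/n!\le(e/11)^n<4^{-n}$. A maximal $1/22$-separated set thus has at least $4^n\ge M$ points.

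Suppose that some $x$ is $(\kappa,\rho)$-novel in the current iteration. Round its coordinates independently to $v\in\{0,1\}^n$ with $\mathbb Ev=x$. For each of its critics, Hoeffding's inequality gives
$$\Pr\big(|f(v)-f(x)|\ge\rho/2\big)\le2e^{-n\rho^2/2}\le\frac1{2\kappa}.$$
By a union bound, some deterministic policy $v$ is $(\kappa,\rho/2)$-novel. All returns are equal, so $v$ is a valid answer. A run that always answers in this way never repeats a policy, and it stalls after at most $2^n<M$ answers. ∎

### A.5 Proof of Theorem 5.1

Every output lies in the root cell, so its return is at least $r$. We check separation at the three exits.

*Step 2.* Let $f_k$ be the critic at depth $k$ on the path. Suppose that $w,w'$ first differ at $k$. The $k$-th pair differs by at least $2\kappa\rho$ under $f_k$. Each later pair lies in one slab of $f_k$, so it differs by at most $\rho$. The two mixtures therefore differ under $f_k$ by at least $(2\kappa\rho-(\kappa-1)\rho)/\kappa\ge\rho$. There are $2^\kappa\ge M$ mixtures.

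*Step 4.* There are at most $2^\kappa$ parity sequences, so $M$ cells share one. Any two of these cells first diverge into slabs of the same critic whose indices differ by at least 2. They are at distance at least $\rho$.

*Step 5.* The leaves cover the root cell, and each has diameter less than $2\alpha\kappa\rho=\delta/4$. If the greedy selection cannot be extended, every policy in the root cell is at distance less than $\delta/2$ from a selected representative. Each representative is that close to at most one of the $M$ given $\delta$-separated policies. So at least $M$ representatives can be selected, and their separation is at least $\delta/4\ge\rho$.

Finally, there are at most $\kappa$ depths, each with at most $2^\kappa M\le2M^2$ cells. Each cell needs at most three solver calls and is defined by at most $2\kappa$ inequalities. In Step 5, each representative is compared with at most $M$ selected policies. ∎
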